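\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,enumitem,float}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{counterexample}[theorem]{Counterexample}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ruleA}[theorem]{Rule}
\theoremstyle{remark}
\newtheorem{openproblem}{Open Problem}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\spn}{span}
\newcommand{\HH}{\mathcal H}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
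\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}
\title{\textbf{One-Call Methods with Long Memory for\\ Nonmonotone Variational Inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the variational inequality $\mathrm{VI}(C,B)$ for an $L$-Lipschitz
operator $B$ that need not be monotone. Monotonicity bounds by $\pi/2$ the angle
between an increment of $B+N_C$ and the increment of its argument. We prove that
\emph{any} bound $\alpha<\pi$ on this angle makes the problem solvable at
polynomial, dimension-free cost. With $p=\pi/(2(\pi-\alpha))$ and $R$ the
distance to a solution, a projected gradient method with a power-law memory
filter reaches residual $\varepsilon$ after $O((LR/\varepsilon)^{4p/3})$
iterations, each with one evaluation of $B$ and one projection. Every
deterministic method needs $\Omega((LR/\varepsilon)^{p})$ evaluations. The upper
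exponent is also attained without knowledge of $\alpha$, $L$ or $R$. The class
contains the $\delta$-cohypomonotone problems with $\delta L<1$, Lipschitz
$P_*(\kappa)$ complementarity problems, and problems with no weak Minty solution.
We also prove a general classification. If $B+N_C+tI$ stretches distances by a
factor of at least $r(t)$, the logarithm of the worst-case cost of halving the
error is of the order of $\int_0^{4L}dt/r(t)$. In particular, nonlinear
constrained problems are at most polynomially harder than linear systems with the
same profile $r$.
\end{abstract}

\section{Introduction}
\subsection{The problem and the oracle model}
Let $C$ be a closed convex set in a real Hilbert space $\HH$, with normal cone
$N_C$, and let $B\colon C\to\HH$ be $L$-Lipschitz. We write the variational
inequality $\mathrm{VI}(C,B)$ as
\begin{equation}\label{eq:vi}
0\in F(z),\qquad F:=B+N_C,
\end{equation}
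and denote its solution set by $S$. A method is given $C$ and $x_0\in C$, learns
about $B$ only by evaluating it, and is charged for each evaluation. A point $x$
is an \emph{$\varepsilon$-solution} if $\dist(0,F(x))\le\varepsilon$. Throughout,
$R=\|x_0-z\|$ for some $z\in S$.

Shehu \cite{shehu} recently added a filter to the reflected gradient method of
Malitsky \cite{malitsky}, so that each evaluation point remembers the previous
one, and he related the reflected iteration to the absolute stability of a
feedback loop. In that work $B$ is monotone and the filter weights are summable,
so the memory acts as a perturbation. We ask which problems become solvable when
the memory is long and is not switched off.

It turns out that monotonicity can then be given up almost entirely. Call
$(\Delta x,\Delta s)=(x-x',s-s')$ an \emph{increment} of $F$ if $s\in F(x)$ and
$s'\in F(x')$. For $\alpha\in[\pi/2,\pi)$ we say that $F$ has \emph{angle at most
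$\alpha$} if every increment satisfies
\begin{equation}\label{eq:angle}
\inner{\Delta s}{\Delta x}\ \ge\ \cos\alpha\,\|\Delta s\|\,\|\Delta x\| .
\end{equation}
At $\alpha=\pi/2$ this is monotonicity, and at $\alpha=\pi$ it would be vacuous.
Table~\ref{tab:classes} places our results between these two cases.

\begin{table}[H]
\centering\small
\caption{Evaluations of $B$ needed for an $\varepsilon$-solution. Here
$p=\pi/(2(\pi-\alpha))$, and constants depend on $\delta L$ or $\alpha$.}
\label{tab:classes}
\begin{tabular}{@{}lll@{}}
\toprule
hypothesis & cost & reference\\
\midrule
monotone & $\Theta(LR/\varepsilon)$ & \cite{yoon,cai}\\
$\delta$-cohypomonotone, $\delta L<1$ & $\widetilde O(LR/\varepsilon)$ & \cite{akw}\\
\textbf{angle at most $\alpha<\pi$} & $O((LR/\varepsilon)^{4p/3})$ and $\Omega((LR/\varepsilon)^{p})$
 & Cor.~\ref{cor:rate}, Thm~\ref{thm:lower-angle}\\
angle bound at one solution only & no dimension-free bound & Counterex.~\ref{cx:star}\\
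Lipschitz continuity only & exponential in the dimension & \cite{hpv}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item \textbf{Polynomial complexity at every angle below $\pi$.}
Let $\gamma_\alpha\in(0,1]$ be the unique solution of
\begin{equation}\label{eq:H}
H(\gamma_\alpha)=\cos^2\alpha,\qquad
H(\gamma):=\Gamma(2-\gamma)\,\Gamma(2+\gamma)\cos^4\frac{\pi\gamma}{2}.
\end{equation}
For every $\gamma<\gamma_\alpha$, a one-call method with power-law memory has
last-iterate residual $O(LR\,N^{-\gamma})$ after $N$ iterations
(Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}).
\item \textbf{An exponent within a factor $4/3$ of the best possible.}
No deterministic method beats the rate $N^{-\gamma^*}$, where
$\gamma^*:=2-2\alpha/\pi=1/p$ (Theorem~\ref{thm:lower-angle}). We have
$\gamma_\alpha>\frac34\gamma^*$ for all $\alpha$, and both exponents tend to $1$
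as $\alpha\downarrow\pi/2$.
\item \textbf{A classification beyond angles.}
If $F+tI$ stretches distances by at least $r(t)$, then the number of evaluations
needed to halve the error is governed by $d=\int_0^{4L}dt/r(t)$: in the worst
case it lies between $\frac1{20}e^{d/2}-1$ and $2e^{4d}$
(Theorems~\ref{thm:dyadic} and~\ref{thm:class}). The upper bound comes from a
one-call method that stores only $O(1+d)$ vectors.
\item \textbf{A parameter-free rule.}
The exponents in (i) are attained without knowledge of $\alpha$, $L$, $R$ or $N$
(Theorem~\ref{thm:free}).
\item \textbf{Limits of the hypotheses.}
The classical short-memory methods diverge on the class
(Example~\ref{ex:short}). Requiring \eqref{eq:angle} only at a solution, or only
of $B$, is not enough (Counterexamples~\ref{cx:star} and~\ref{cx:cone}).
\end{enumerate}

\subsection{Related work}
The closest nonlinear results assume $\delta$-cohypomonotonicity,
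$\inner{\Delta s}{\Delta x}\ge-\delta\|\Delta s\|^2$ \cite{combettes}, or the weak
Minty condition, which is the same inequality at one solution \cite{ddj}.
The rate $O(1/N)$ is known for cohypomonotone problems with $\delta L<\frac12$
\cite{leekim,cai}. Alacaoglu, Kim and Wright \cite{akw} reached $\delta L<1$, up
to a logarithm, by computing one resolvent inexactly. Semimonotonicity
\cite{evens} allows a general quadratic inequality between $\Delta x$ and
$\Delta s$. Each of these hypotheses is a single quadratic inequality, tied to one
scale. Condition \eqref{eq:angle} is a continuum of weaker inequalities, one for
each scale, and our methods use them together. We know of no earlier
dimension-free polynomial bound under \eqref{eq:angle} with $\alpha>\pi/2$. The
polynomial algorithms we know for $P_*(\kappa)$ problems are interior-point
methods \cite{kojima}. The adaptive one-call methods of \cite{shehu,ou} require
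monotonicity.

The angle in \eqref{eq:angle} is called the singular angle in control theory
\cite{chen}. Both it and our profiles are constraints on the scaled relative
graph \cite{srg}. For linear systems, the description of optimal rates by
conformal maps is classical \cite{env,nevanlinna}, and Azizian et al.\
\cite{azizian} used it for the local analysis of games. Our lower bounds combine
that theory with the resisting oracle of Nemirovsky \cite{nemirovsky}. The main
new results are the global nonlinear upper bounds.

Several tools in those bounds are borrowed. Section~\ref{sec:dyadic} is a
quantitative form of the method of continuity; nested contractions were used for
monotone equations by Gaponenko \cite{gaponenko}. The power-law weights are those
of the Gr\"unwald--Letnikov fractional derivative \cite{lubich}, and Matignon
\cite{matignon} showed that linear fractional systems are stable on obtuse
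sectors. The proof of Lemma~\ref{lem:gain} uses multipliers in the manner of Zames
and Falb \cite{zames}, exponential weights as in \cite{lessard}, and the homotopy
argument of Megretski and Rantzer \cite{megretski}. Its new ingredient is to apply
a \emph{different} quadratic inequality at each time lag.

\medskip\noindent\emph{Organization.}
Section~\ref{sec:prelim} gives definitions and examples.
Section~\ref{sec:dyadic} treats general profiles. Section~\ref{sec:gain} proves a
gain bound, from which Section~\ref{sec:main} derives the main theorem.
Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:rule} the
parameter-free rule, and Section~\ref{sec:discussion} the open problems.
Appendix~\ref{app:exponent} compares $\gamma_\alpha$ with $\gamma^*$.

\section{Preliminaries}\label{sec:prelim}
\begin{assumption}\label{ass:main}
The set $C\subseteq\HH$ is nonempty, closed and convex, and
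$B\colon C\to\HH$ is $L$-Lipschitz with $L>0$.
\end{assumption}
This assumption is in force throughout. Recall that $x=P_Cv$ if and only if
$v-x\in N_C(x)$. Since $N_C$ is monotone, every increment of $F$ satisfies
\begin{equation}\label{eq:hypo}
\inner{\Delta s}{\Delta x}\ge-L\|\Delta x\|^2 .
\end{equation}

\begin{definition}[profile]
A $1$-Lipschitz function $r\colon[0,\infty)\to[0,\infty)$ is a \emph{profile} of
$F$ if
\[
\|\Delta s+t\Delta x\|\ge r(t)\|\Delta x\|
\qquad\text{for all $t\ge0$ and all increments of $F$.}
\]
Its \emph{length} is $d(r):=\int_0^{4L}dt/r(t)$. This is finite exactly when $r>0$
on $[0,4L]$.
\end{definition}

\begin{lemma}[three forms of the angle bound]\label{lem:angle}
For $\alpha\in[\pi/2,\pi)$ the following are equivalent:
\textup{(a)} $F$ has angle at most $\alpha$;
\textup{(b)} $t\mapsto t\sin\alpha$ is a profile of $F$;
\textup{(c)} every increment satisfies
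\begin{equation}\label{eq:quad}
\|\Delta s\|^2+2t\inner{\Delta s}{\Delta x}+t^2\cos^2\alpha\,\|\Delta x\|^2\ge0
\qquad\forall t>0 .
\end{equation}
In that case, for $\lambda>0$ and $\eta\ge0$, the operator $\lambda F+\eta I$ has
the profile $(t+\eta)\sin\alpha$, and hence angle at most $\alpha$.
\end{lemma}
\begin{proof}
Squaring the inequality in (b) gives (c). For the equivalence of (a) and (c),
divide \eqref{eq:quad} by $t$ and use
\[
\inf_{t>0}\bigl(t^{-1}\|\Delta s\|^2+t\cos^2\alpha\,\|\Delta x\|^2\bigr)
=-2\cos\alpha\,\|\Delta s\|\|\Delta x\|.
\]
The last claim is (b) at the value $(t+\eta)/\lambda$.
\end{proof}

\begin{proposition}[problems covered]\label{prop:examples}
Let $\chi\ge1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em,itemsep=1pt]
\item If $F$ is $\delta$-cohypomonotone and $\delta L<1$, then \eqref{eq:angle}
holds with $\cos\alpha=-\sqrt{\delta L}$.
\item Let $C=C_1\times\dots\times C_m$. Suppose that for all $x,x'\in C$ the
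numbers $a_i=\inner{B_i(x)-B_i(x')}{x_i-x_i'}$ satisfy
$\sum_ia_i^-\le\chi\sum_ia_i^+$. Then \eqref{eq:angle} holds with
$\cos\alpha=-\frac{\chi-1}{\chi+1}$. For scalar blocks and $\chi=1+4\kappa$, the
hypothesis is the $P_*(\kappa)$ property.
\item Let $C=\HH$, let $B$ be continuously differentiable, and let $r\ge0$ be
$1$-Lipschitz. Suppose that $\|(B'(x)+tI)^{-1}\|\le1/r(t)$ for all $x$ whenever
$r(t)>0$. Then $r$ is a profile. In particular, \eqref{eq:angle} holds with
$\sin\alpha=\chi^{-1/2}$ if for each $x$ there is a self-adjoint $G_x$ with
$I\preceq G_x\preceq\chi I$ such that $G_xB'(x)$ is monotone. No regularity of
$x\mapsto G_x$ is needed.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By hypothesis and \eqref{eq:hypo}, $-\inner{\Delta s}{\Delta x}$ is at most
both $\delta\|\Delta s\|^2$ and $L\|\Delta x\|^2$. So it is at most their geometric
mean.

(b) Adding normal vectors can only increase each $a_i$. Hence the sums $P$ and $Q$
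of the positive and negative parts of $\inner{\Delta s_i}{\Delta x_i}$ satisfy
$Q\le\chi P$. Equivalently, $P-Q\ge-\frac{\chi-1}{\chi+1}(P+Q)$. Finally,
$P+Q\le\|\Delta s\|\|\Delta x\|$.

(c) The Hadamard--L\'evy theorem \cite[\S15]{deimling} states that a $C^1$ map of
$\HH$ whose derivatives have uniformly bounded inverses is a diffeomorphism onto
$\HH$. Thus $(B+tI)^{-1}$ exists, and it is $1/r(t)$-Lipschitz by the mean value
inequality. In the special case, $B'(x)+tI$ is $t$-strongly monotone in the inner
product of $G_x$. Its inverse has norm at most $1/t$ in that inner product, and
at most $\sqrt\chi/t$ in the original one.
\end{proof}

\section{Dyadic memory: a linear rate for every profile of finite length}
\label{sec:dyadic}
Given a profile $r$ with $d(r)<\infty$, define
\[
t_0=4L,\qquad t_{j+1}=\max\{0,\ t_j-r(t_j)/5\},
\]
and let $n$ be the first index with $t_n=0$. Write
$[k]_j:=2^j\lfloor k/2^j\rfloor$. The method is
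\begin{equation}\label{eq:dyadic}
x_{k+1}=P_C\Bigl(\sum_{j=0}^{n-1}\frac{t_j-t_{j+1}}{4L}\,x_{[k]_j}
-\frac1{4L}B(x_k)\Bigr).
\end{equation}
Each step thus starts from a convex combination of $n$ stored iterates, the
$j$th of which is refreshed every $2^j$ iterations.

\begin{theorem}\label{thm:dyadic}
Let $F$ have a profile $r$ of finite length $d$. Then \eqref{eq:vi} has a unique
solution $z$, we have $2^n\le2e^{4d}$, and the iterates \eqref{eq:dyadic} satisfy
\[
\|x_{m2^n}-z\|\le4^{-m}\|x_0-z\|\qquad(m\ge0).
\]
\end{theorem}
\begin{proof}
\emph{Step 1 (number of levels).}
If $t_{j+1}>0$, then $t_j-t_{j+1}=r(t_j)/5$, and $r(t)\le r(t_j)+t_j-t$ for
$t\le t_j$. Hence $\int_{t_{j+1}}^{t_j}dt/r\ge\log\frac65$. So $n$ is finite and
$(n-1)\log\frac65\le d$. Since $(6/5)^4>2$, this gives $2^n\le2e^{4d}$.

\step{Step 2 (nested solvers).}
For $x\in C$ and $b\in\HH$ put $\mathcal A_0(x,b):=P_C((b-B(x))/t_0)$. Define
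$\mathcal A_{j+1}(\cdot,b):=T\circ T$, where
\[
T(x):=\mathcal A_j\bigl(x,\ b+(t_j-t_{j+1})x\bigr).
\]
We claim that for each $j\le n$ and $b\in\HH$ the inclusion $b\in F(y)+t_jy$ has a
unique solution $J_jb$, and that
\begin{equation}\label{eq:claim}
\|\mathcal A_j(x,b)-J_jb\|\le\tfrac14\|x-J_jb\|\qquad\forall x\in C.
\end{equation}
For $j=0$, the solutions are the fixed points of the $\frac14$-contraction
$\mathcal A_0(\cdot,b)$, so the claim holds.

Assume it for $j$. By the definition of a profile, $J_j$ is $1/r(t_j)$-Lipschitz.
Therefore $U(x):=J_j(b+(t_j-t_{j+1})x)$ is a $\frac15$-contraction. Its fixed points
are the solutions of $b\in F(y)+t_{j+1}y$, so $y=J_{j+1}b$ exists and is unique.
We have $\|U(x)-y\|\le\frac15\|x-y\|$, and \eqref{eq:claim} gives
\[
\|T(x)-U(x)\|\le\tfrac14\|x-U(x)\|\le\tfrac3{10}\|x-y\|.
\]
Thus $\|T(x)-y\|\le\frac12\|x-y\|$, and two applications of $T$ give
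\eqref{eq:claim} for $j+1$.

\step{Step 3 (unrolling).}
A call of $\mathcal A_j$ consists of $2^j$ consecutive calls of $\mathcal A_0$.
When $\mathcal A_n(\cdot,0)$ is iterated from $x_0$, the call of $\mathcal A_j$ that
contains step $k$ starts at $x_{[k]_j}$. The right-hand side passed to
$\mathcal A_0$ at step $k$ is therefore $\sum_{j<n}(t_j-t_{j+1})x_{[k]_j}$, which is
\eqref{eq:dyadic}. Now apply \eqref{eq:claim} with $j=n$ and $z=J_n0$.
\end{proof}

Under \eqref{eq:angle}, the regularized operator $F+\eta(\cdot-x_0)$ with
$0<\eta\le L$ has the profile $(t+\eta)\sin\alpha$. Theorem~\ref{thm:dyadic} then
reduces the distance to its zero by a factor $4$ in at most
$2(9L/\eta)^{4/\sin\alpha}$ iterations. This is already polynomial. The next two
sections bring the exponent close to the optimal one.

\section{A gain bound for the fractional loop}\label{sec:gain}
In this section and the next, $F$ has angle at most $\alpha\in[\pi/2,\pi)$ and
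$0<\gamma<\gamma_\alpha$. By Lemma~\ref{lem:exponent}, the latter means that
$\gamma\in(0,1)$ and $H(\gamma)>\cos^2\alpha$. The symbol $\lesssim$ hides factors
that depend only on $(\alpha,\gamma)$. Define the filter weights by
\[
1-(1-w)^\gamma=\sum_{j\ge1}m_jw^j,\qquad\text{that is,}\qquad
m_1=\gamma,\quad m_{j+1}=\frac{j-\gamma}{j+1}\,m_j .
\]
They are positive and sum to $1$. We use a step $\lambda$, an anchor weight $\eta$
and a discount factor $\rho$ satisfying
\begin{equation}\label{eq:params}
0<\lambda L\le\mu,\qquad 0<\eta\le1,\qquad 0<1-\rho\le\mu\,\eta^{1/\gamma},
\end{equation}
where $\mu=\mu(\alpha,\gamma)\in(0,\frac14]$ is fixed in Lemma~\ref{lem:gain}.

Fix $(x^\star,s^\star)\in\gra F$. Given $\eta'>0$ and an input $(f_k)_{k\ge1}$ in
$\HH$, we look for points $(y_k,s_k)\in\gra F$, equal to $(x^\star,s^\star)$ for
$k\le0$, such that the weighted quantities
\[
\xi_k:=\rho^{-k}(y_k-x^\star),\quad
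g_k:=\eta'\xi_k+\lambda\rho^{-k}(s_k-s^\star),\quad
h_k:=\lambda\rho^{-k}\bigl(B(y_k)-B(y_{k-1})\bigr)
\]
satisfy
\begin{equation}\label{eq:loop}
\xi_k-\sum_{j\ge1}m_j\xi_{k-j}+g_k=h_k+f_k\qquad(k\ge1).
\end{equation}
With $f_k:=0$ for $k\le0$, this then holds for all $k\in\mathbb Z$. In terms of the
normal vectors $n_k=s_k-B(y_k)$ and $n^\star=s^\star-B(x^\star)$, it reads
\begin{equation}\label{eq:solve}
(1+\eta')(y_k-x^\star)+\lambda(n_k-n^\star)
=\rho^k\Bigl(\sum_{j\ge1}m_j\xi_{k-j}+f_k\Bigr)-\lambda\bigl(B(y_{k-1})-B(x^\star)\bigr).
\end{equation}
One projection solves \eqref{eq:solve} for $(y_k,n_k)$. So \eqref{eq:loop} has a
unique solution, and $(y_k,s_k)$ depends only on $f_1,\dots,f_k$. We write
$\|\cdot\|_2$ for the $\ell^2$ norm of a sequence and $\|\cdot\|_{2,T}$ for the
$\ell^2$ norm over the indices $k\le T$.

\begin{lemma}[gain bound]\label{lem:gain}
There is $\mu\in(0,\frac14]$, depending only on $(\alpha,\gamma)$, such that under
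\eqref{eq:params} the solution of \eqref{eq:loop} satisfies
\[
\|\xi\|_{2,T}\lesssim(1-\rho)^{-1}\|f\|_{2,T}
\]
for all $\eta'\in[\eta,1]$, all inputs $f$ and all $T$.
\end{lemma}
\begin{proof}
In Steps 1--4 we assume that $f$ and $\xi$ are in $\ell^2$. Then so are $h$ and, by
\eqref{eq:loop}, $g$. Step 5 removes this assumption.

\step{Step 1 (one inequality for each lag).}
Put $\delta_n\xi_k:=\xi_k-\rho^n\xi_{k+n}$, and define $\delta_ng_k$ likewise. The
pairs $(\delta_n\xi_k,\delta_ng_k)$ and $(\xi_k,g_k)$ are $\rho^{-k}$ times increments
of $\lambda F+\eta'I$. Let $\theta_0:=\eta^{1/\gamma}$. By Lemma~\ref{lem:angle} and
\eqref{eq:hypo}, for all $t>0$,
\begin{align}
\|\delta_ng_k\|^2+2t\inner{\delta_ng_k}{\delta_n\xi_k}
 +t^2\cos^2\alpha\,\|\delta_n\xi_k\|^2&\ge0,\label{eq:i1}\\
\inner{\delta_1g_k}{\delta_1\xi_k}+\lambda L\|\delta_1\xi_k\|^2&\ge0,\label{eq:i2}\\
\|g_k\|^2-\theta_0^{2\gamma}\sin^2\alpha\,\|\xi_k\|^2&\ge0.\label{eq:i3}
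\end{align}
Let $\tau,\omega,\nu>0$ be constants, to be chosen in Step 2. Use \eqref{eq:i1}
with the lag-dependent value $t=\tau n^{-\gamma}$, multiply it by $n^{\gamma-2}$, and
sum over $n\ge1$. Add $2\omega$ times \eqref{eq:i2} and $\nu\theta_0^{1-\gamma}$ times
\eqref{eq:i3}. Then sum over $k\in\mathbb Z$. All sums converge absolutely. With
$\hat\xi(\theta)=\sum_k\xi_ke^{-ik\theta}$ in the complexification of $\HH$,
Parseval's identity gives
\begin{equation}\label{eq:iqc}
\int_{-\pi}^{\pi}\Bigl(a\|\hat g\|^2+2b\,\Re\inner{\hat g}{\hat\xi}
+c\|\hat\xi\|^2\Bigr)d\theta\ \ge\ 0,
\end{equation}
where
\begin{gather*}
a=A_{1-\gamma}+\nu\theta_0^{1-\gamma},\qquad b=\tau A_1+\omega D,\\
c=\tau^2\cos^2\alpha\,A_{1+\gamma}+2\omega\lambda LD-\nu\theta_0^{1+\gamma}\sin^2\alpha,\\
A_\sigma(\theta)=\sum_{n\ge1}n^{-1-\sigma}|1-\rho^ne^{in\theta}|^2,\qquad
D(\theta)=|1-\rho e^{i\theta}|^2 .
\end{gather*}
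Equation \eqref{eq:loop} becomes
\begin{equation}\label{eq:loophat}
\hat g=-q\,\hat\xi+\hat h+\hat f,\qquad q(\theta):=(1-e^{-i\theta})^\gamma .
\end{equation}
We shall show that the symbol $\Phi:=a|q|^2-2b\,\Re q+c$ is negative. Note that
$|q|\le|\theta|^\gamma$, and that $\Re q>0$ for $0<|\theta|\le\pi$.

\step{Step 2 (the symbol at $\rho=1$, $\lambda=0$).}
A superscript $\circ$ marks the values obtained by setting $\rho=1$ and
$\lambda=0$ in the formulas above. For $0<\sigma<2$, the quotient
$A^\circ_\sigma(\theta)/|\theta|^\sigma$ is a Riemann sum of mesh $|\theta|$ for
\[
I_\sigma:=\int_0^\infty\frac{2(1-\cos u)}{u^{1+\sigma}}\,du
=\frac{\pi}{\Gamma(1+\sigma)\sin(\pi\sigma/2)} .
\]
It converges to $I_\sigma$ as $\theta\to0$, because the integrand is continuous and
has a nonincreasing integrable majorant. Hence the continuous function
\[
\Psi:=A^\circ_{1-\gamma}|q|^2-2\tau A^\circ_1\Re q+\tau^2\cos^2\alpha\,A^\circ_{1+\gamma}
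\]
satisfies
\[
\lim_{\theta\to0}\frac{\Psi(\theta)}{|\theta|^{1+\gamma}}
=I_{1-\gamma}-2\tau I_1\cos\frac{\pi\gamma}2+\tau^2\cos^2\alpha\,I_{1+\gamma}.
\]
This polynomial in $\tau$ is negative at some $\tau>0$ if and only if
\[
\cos^2\alpha<\frac{I_1^2\cos^2(\pi\gamma/2)}{I_{1-\gamma}I_{1+\gamma}}=H(\gamma),
\]
which is our hypothesis. Fix such a $\tau$. Away from $\theta=0$ the function
$D^\circ\Re q$ has a positive lower bound. We can therefore fix $\omega$ and $c_1>0$
such that
\[
\Psi-2\omega D^\circ\Re q\le-c_1|\theta|^{1+\gamma}\qquad\text{on }[-\pi,\pi].
\]
Young's inequality provides $c_2>0$ with
$\theta_0^{1-\gamma}|\theta|^{2\gamma}\le\frac12\theta_0^{1+\gamma}\sin^2\alpha+c_2|\theta|^{1+\gamma}$.
Fix $\nu:=c_1/(2c_2)$ and put $W:=|\theta|+\theta_0$. Then
\begin{equation}\label{eq:phi0}
\Phi^\circ\le-\tfrac12c_1|\theta|^{1+\gamma}-\tfrac12\nu\theta_0^{1+\gamma}\sin^2\alpha
\le-2c_3W^{1+\gamma}
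\end{equation}
for some $c_3>0$. All these constants depend only on $(\alpha,\gamma)$.

\step{Step 3 (restoring $\rho$ and $\lambda$).}
We have $\sum_nn^{-1-\sigma}\min\{1,nu\}^2\lesssim u^\sigma$ for $u>0$ and
$\sigma\in\{1-\gamma,1,1+\gamma\}$. In particular
$A_\sigma^\circ\lesssim|\theta|^\sigma$. Moreover,
\[
\bigl||1-\rho^ne^{in\theta}|-|1-e^{in\theta}|\bigr|\le1-\rho^n\le\min\{1,n\mu\theta_0\}.
\]
Minkowski's inequality therefore gives
$|A_\sigma^{1/2}-(A^\circ_\sigma)^{1/2}|\lesssim(\mu\theta_0)^{\sigma/2}$. It follows that
\[
A_\sigma\lesssim W^\sigma,\qquad|A_\sigma-A^\circ_\sigma|\lesssim\mu^{\sigma/2}W^\sigma,
\qquad D\le W^2,\qquad|D-D^\circ|\le2\mu W^2 .
\]
Since $W\le\pi+1$ and $\lambda L\le\mu$, we get
$|\Phi-\Phi^\circ|\lesssim\mu^{(1-\gamma)/2}W^{1+\gamma}$. For small $\mu$,
\eqref{eq:phi0} now gives $\Phi\le-c_3W^{1+\gamma}$.

\step{Step 4 (a priori estimate).}
Substitute \eqref{eq:loophat} into \eqref{eq:iqc}. With $v:=h+f$, the integrand is
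at most
\[
-c_3W^{1+\gamma}\|\hat\xi\|^2+2(a|q|+b)\|\hat\xi\|\|\hat v\|+a\|\hat v\|^2 .
\]
Here $a\lesssim1$ and $a|q|+b\lesssim W\lesssim W^{(1+\gamma)/2}$. Young's inequality
gives $\int W^{1+\gamma}\|\hat\xi\|^2\lesssim\int\|\hat v\|^2$. By Lipschitz continuity,
$\|h_{k+1}\|\le\lambda L\rho^{-1}\|\delta_1\xi_k\|$, so
\[
\int\|\hat h\|^2\lesssim\mu^2\int D\|\hat\xi\|^2\lesssim\mu^2\int W^{1+\gamma}\|\hat\xi\|^2 .
\]
We fix $\mu$ so small that this term can be absorbed. Then
$\theta_0^{1+\gamma}\|\xi\|_2^2\lesssim\|f\|_2^2$. As $1-\rho\le\theta_0\le1$, we obtain
\begin{equation}\label{eq:apriori}
\|\xi\|_2\le G\|f\|_2,\qquad G\lesssim(1-\rho)^{-1},
\end{equation}
with $G$ independent of $\eta'\in[\eta,1]$.

\step{Step 5 (homotopy in the anchor weight).}
Call $\eta'\in[\eta,1]$ \emph{stable} if every $f\in\ell^2$ produces $\xi\in\ell^2$.
For stable $\eta'$, apply \eqref{eq:apriori} to the input truncated after time $T$.
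By causality, $\|\xi\|_{2,T}\le G\|f\|_{2,T}$ for every input. It remains to show
that every $\eta'\in[\eta,1]$ is stable.

For $\eta'=1$, take the inner product of \eqref{eq:solve} with $y_k-x^\star$ and use
the monotonicity of $N_C$. Since $\lambda L/\rho\le\frac13$, this gives
\[
2\|\xi_k\|\le\sum_{j\ge1}m_j\|\xi_{k-j}\|+\tfrac13\|\xi_{k-1}\|+\|f_k\|.
\]
Hence $\|\xi\|_{2,T}\le\frac32\|f\|_{2,T}$, and $\eta'=1$ is stable.

Now let $\eta'$ be stable, and let $\eta''\in[\eta,1]$ satisfy
$|\eta''-\eta'|\le1/(2G)$. The solution $\xi$ for $(\eta'',f)$ is also the solution
for $(\eta',f+(\eta'-\eta'')\xi)$. Thus
$\|\xi\|_{2,T}\le G\|f\|_{2,T}+\frac12\|\xi\|_{2,T}$ for all $T$, and $\eta''$ is stable.
Finitely many such moves cover $[\eta,1]$.
\end{proof}

\section{Power-law memory: main result and proof}\label{sec:main}
Algorithm~\ref{alg:main} realizes the loop \eqref{eq:loop}. The value $B(x_k)$ in
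its last line is reused in the next iteration.

\begin{algorithm}[H]
\caption{Projected gradient method with a power-law filter}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in C$; order $\gamma\in(0,1)$; $\lambda,\eta>0$; $\rho\in(0,1)$.
\For{$k=1,2,\dots$}
\State $v_k\gets x_0+\frac1{1+\eta}\bigl(\sum_{j=1}^{k-1}m_j\rho^j(x_{k-j}-x_0)-\lambda B(x_{k-1})\bigr)$
 \Comment{filter}
\State $x_k\gets P_C(v_k)$
\State $s_k\gets B(x_k)+\frac{1+\eta}{\lambda}(v_k-x_k)$ \Comment{certificate $s_k\in F(x_k)$}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $F$ have angle at most $\alpha\in[\pi/2,\pi)$, let $z\in S$ and
$R=\|x_0-z\|$, and let $0<\gamma<\gamma_\alpha$. If the parameters satisfy
\eqref{eq:params}, then Algorithm~\ref{alg:main} gives
\begin{equation}\label{eq:main}
\dist(0,F(x_k))\le\|s_k\|\lesssim\frac R\lambda\Bigl(\eta+\frac{\rho^k}{(1-\rho)^2}\Bigr)
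\qquad(k\ge1).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1 (the reference point).}
Put $\bar\eta:=\eta+(1-\rho)^\gamma\le2\eta$ and $\bar t:=\bar\eta/\lambda$. The operator
$F+\bar t(\cdot-x_0)$ has the positive profile $(t+\bar t)\sin\alpha$. By
Theorem~\ref{thm:dyadic} it has a zero $x^\star$. Thus
$s^\star:=\bar t\,e\in F(x^\star)$, where $e:=x_0-x^\star$. Apply
Lemma~\ref{lem:angle}(b) to the increment $(x^\star-z,s^\star)$:
\[
\bar t\sin\alpha\,\|x^\star-z\|\le\|s^\star+\bar t(x^\star-z)\|=\bar tR .
\]
Hence $\|e\|\le2R/\sin\alpha$ and $\|s^\star\|\lesssim\eta R/\lambda$.

\step{Step 2 (the iteration is the loop).}
Lines 2--4 of the algorithm give
\[
(1+\eta)(x_k-x_0)-\sum_{j=1}^{k-1}m_j\rho^j(x_{k-j}-x_0)+\lambda s_k
=\lambda\bigl(B(x_k)-B(x_{k-1})\bigr).
\]
Insert $x_j-x_0=(x_j-x^\star)-e$ and
$\lambda s^\star=(1+\eta-\sum_{j\ge1}m_j\rho^j)e$, and divide by $\rho^k$. The result
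is \eqref{eq:loop} with $\eta'=\eta$, with $y_k=x_k$ for $k\ge1$, and with the input
\[
f_k=\sum_{j\ge k}m_j\rho^{j-k}\,e
+\mathbf 1_{\{k=1\}}\,\frac\lambda\rho\bigl(B(x^\star)-B(x_0)\bigr).
\]
The last term accounts for $y_0=x^\star$. Since $\sum_jm_j=1$,
\[
\|f\|_2\le\sum_k\|f_k\|\le\frac{\|e\|}{1-\rho}+\frac{\|e\|}3\lesssim\frac R{1-\rho}.
\]

\step{Step 3 (the residual).}
By \eqref{eq:loop}, the bound $\|h_k\|\le\|\xi_k\|+\|\xi_{k-1}\|$ and
Lemma~\ref{lem:gain},
\begin{equation}\label{eq:res}
\lambda\rho^{-k}\|s_k-s^\star\|=\|g_k-\eta\xi_k\|
\lesssim\|\xi\|_{2,k}+\|f\|_{2,k}\lesssim\frac{\|f\|_{2,k}}{1-\rho}.
\end{equation}
Together with Steps 1 and 2, this proves \eqref{eq:main}.
\end{proof}

\begin{corollary}[polynomial complexity]\label{cor:rate}
Let $F$ have angle at most $\alpha$ and let $S\ne\varnothing$. For every
$\gamma\in(0,\gamma_\alpha)$ and $N\ge N_0(\alpha,\gamma)$,
Algorithm~\ref{alg:main} with suitable parameters gives
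$\|s_N\|\lesssim LR\,N^{-\gamma}$. In particular, for $\varepsilon\le LR$ it finds an
$\varepsilon$-solution with
\[
O_\alpha\bigl((LR/\varepsilon)^{4p/3}\bigr)\ \text{evaluations},
\qquad p=\frac{\pi}{2(\pi-\alpha)} .
\]
For a solvable Lipschitz $P_*(\kappa)$ complementarity problem, the exponent is at
most $\frac43\sqrt{1+4\kappa}$.
\end{corollary}
\begin{proof}
Run the algorithm with order $\gamma'=(\gamma+\gamma_\alpha)/2$ and
$\mu=\mu(\alpha,\gamma')$. Take $\lambda=\mu/L$, $1-\rho=3\log N/N$ and
$\eta=((1-\rho)/\mu)^{\gamma'}$. For large $N$, \eqref{eq:params} holds and
$\rho^N(1-\rho)^{-2}\le1/N$. Then \eqref{eq:main} gives
$\|s_N\|\lesssim LR(\log N/N)^{\gamma'}\lesssim LRN^{-\gamma}$.

By Lemma~\ref{lem:exponent} we may take $\gamma=\frac34\gamma^*=3/(4p)$. In
Proposition~\ref{prop:examples}(b) we have
$\pi-\alpha=2\arctan\chi^{-1/2}\ge\frac\pi2\chi^{-1/2}$, so $p\le\sqrt\chi$.
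\end{proof}

\begin{remark}[inexact evaluations]\label{rem:errors}
Suppose that line 2 uses $B(x_{k-1})+\zeta_k$ in place of $B(x_{k-1})$. This adds
$-\lambda\rho^{-k}\zeta_k$ to $f_k$. By \eqref{eq:res}, the right side of
\eqref{eq:main} gains the term
$(1-\rho)^{-1}(\sum_{j\le k}\rho^{2(k-j)}\|\zeta_j\|^2)^{1/2}$. Its expectation is at
most $\sigma(1-\rho)^{-3/2}$ when $\mathbb E\|\zeta_j\|^2\le\sigma^2$ for all $j$. With an
unbiased oracle of bounded variance, minibatching therefore keeps the cost
polynomial.
\end{remark}

\medskip\noindent\emph{What cannot be dropped.}
The next three examples concern the length of the memory and the form of
hypothesis \eqref{eq:angle}.

\begin{example}[the classical short-memory methods diverge]\label{ex:short}
Let $\alpha>\pi/2$, and let $B$ be multiplication by $\sigma=\epsilon e^{i\alpha}$ on
$C=\mathbb C\cong\mathbb R^2$, where $0<\epsilon\le L$. This operator has angle
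$\alpha$. The scheme of \cite{shehu} with step $\lambda$ and a constant filter
$\beta\in[0,\frac14]$ has the characteristic equation
\[
(w-1)(w+\beta)+\lambda\sigma(2w+\beta-1)=0;
\]
the case $\beta=0$ is the reflected gradient method. One root is
$w=1-\lambda\sigma+O(\sigma^2)$. It lies outside the unit disk for small $\epsilon$,
whatever step $\lambda>0$ was fixed. The extragradient multiplier
$1-\lambda\sigma+\lambda^2\sigma^2$ behaves in the same way.

The orthogonal sum of these blocks over $\epsilon=L/j$, $j\ge1$, still has angle
$\alpha$. On a block, $\inner{Bx}{x}/\|Bx\|^2=\cos\alpha/\epsilon$, which is unbounded
below. So the sum satisfies no weak Minty inequality, with any constant.
\end{example}

\begin{counterexample}[an angle bound at one solution is not enough]\label{cx:star}
Let $\HH$ be separable and infinite-dimensional, let $x_0=0$, and let
$c:=-\cos\alpha>0$. There is a Lipschitz retraction of the unit ball onto the unit
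sphere \cite{benyamini}. Extending it by $y/\|y\|$ gives an $\ell$-Lipschitz map
$V\colon\HH\to\HH$, for some $\ell$, with $\|V(y)\|=1$ and $\inner{V(y)}{y}\ge-1$.
For a unit vector $v$ and a linear isometry $Q$ of $\HH$ onto $v^\perp$, set
\[
B(x):=\bigl(1-c|\inner xv|\bigr)_+\,QV(Q^*x),\qquad z:=2v/c .
\]
Then $B$ is $(\ell+1)$-Lipschitz and $B(z)=0$. Where $B(x)\ne0$ we have
$\|x-z\|\ge1/c$. Hence, for all $x$,
\[
\inner{B(x)}{x-z}\ge-\|B(x)\|\ge\cos\alpha\,\|B(x)\|\|x-z\| .
\]
Run any deterministic method for $N$ queries against $V$. Let $E$ be spanned by
the queries, the output, and their images under $V$. Choose $v\perp E$, and choose
$Q$ to be the identity on $E$. The method behaves identically on $B$, so its
output has residual $1$. Neither $L=\ell+1$ nor $R=2/c$ depends on $N$.
\end{counterexample}

\begin{counterexample}[the hypothesis must involve $N_C$]\label{cx:cone}
Let $B_0\colon\HH\to\HH$ be any $1$-Lipschitz map and let $\omega>2$. Put
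$B(x,y)=(B_0(x)-\omega y,\ \omega x)$ on $\HH\times\HH$. For a displacement $u$, its
increment $\Delta B$ satisfies $\inner{\Delta B}{u}\ge-\|u\|^2$ and
$\|\Delta B\|\ge(\omega-1)\|u\|$. So the angle of $B$ is as close to $\pi/2$ as we
wish. Yet on $C=\HH\times\{0\}$, problem \eqref{eq:vi} is the arbitrary Lipschitz
equation $B_0(x)=0$.
\end{counterexample}

\section{Lower bounds}\label{sec:lower}
In this section $\HH$ is separable and infinite-dimensional. A deterministic
method may choose each query, and its output, as an arbitrary function of the
previous answers.

\begin{lemma}[hard instances from analytic symbols]\label{lem:chain}
Let $\psi$ be holomorphic on $\{|w|>1\}$ and real for real $w$. Suppose that
$\psi(w)/w$ is bounded and that $\psi(w_0)=0$ for some $w_0>1$. Suppose also that,
almost everywhere on the unit circle, $|\psi|\le L$ and $|\psi+t|\ge r(t)$ for all
$t\ge0$, where $r\ge0$ is $1$-Lipschitz and $r(0)>0$.

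Then for every $R>0$ and every deterministic method with $N$ queries there is an
affine $L$-Lipschitz problem on $C=\HH$, with profile $r$ and a solution $z$ at
distance $R$ from $x_0$, on which the output $x$ satisfies
$\|x-z\|\ge w_0^{-2N-2}R$.
\end{lemma}
\begin{proof}
\emph{Step 1 (the operator).}
We may assume $x_0=0$. Let $\HH_0$ be the closed real span of the functions $w^j$,
$j\in\mathbb Z$, in $L^2$ of the circle. Let $E_k$ be the closed span of those with
$j\le k$. The Laurent coefficients of $\psi$ are real and vanish in degrees above
$1$. So multiplication by $\psi$ is an operator $M$ on $\HH_0$ with
$ME_k\subseteq E_{k+1}$. It satisfies $\|M\|\le L$ and
$\|(M+tI)u\|\ge r(t)\|u\|$.

Let $z_0$ be the multiple of $w_0/(w_0-w)=\sum_{j\ge0}(w/w_0)^j$ that has norm $R$.
The function $\psi(w)/(w_0-w)$ is bounded and holomorphic on $\{|w|>1\}$. Therefore
$b:=Mz_0\in E_0$. It follows that
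$\mathcal K_n:=\spn\{b,\dots,M^{n-1}b\}\subseteq E_{n-1}$, and
\begin{equation}\label{eq:krylov}
\dist(z_0,\mathcal K_n)\ge w_0^{-n}R .
\end{equation}
The spaces $\mathcal K_n$ increase strictly. Otherwise the injective map $M$ would
map one of them onto itself, and that space would contain $z_0$. Choose
orthonormal $e_1,e_2,\dots$ with $\mathcal K_n=\spn\{e_1,\dots,e_n\}$.

\step{Step 2 (resisting oracle).}
We take $B(x)=Q(MQ^*x-b)$ for a unitary $Q\colon\HH_0\to\HH$, and we choose the
orthonormal vectors $u_j=Qe_j$ during the run. Start with any unit vector $u_1$.
When the $k$th query arrives, choose $u_{2k}$ so that the query lies in
$\spn\{u_1,\dots,u_{2k}\}$, and then choose any $u_{2k+1}$. Since
$M\mathcal K_{2k}\subseteq\mathcal K_{2k+1}$, these vectors determine the answer.

Treat the output as query $N+1$, and extend $Q$ to a unitary map. Then
$Q^*x\in\mathcal K_{2N+2}$ and $z=Qz_0$. Now apply \eqref{eq:krylov}.
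\end{proof}

\begin{theorem}[lower bound for angle $\alpha$]\label{thm:lower-angle}
Let $\alpha\in[\pi/2,\pi)$ and $\gamma^*=2-2\alpha/\pi$. For every deterministic
method with $N$ queries there is an affine $L$-Lipschitz problem on $C=\HH$, of
angle at most $\alpha$ and with $\|x_0-z\|=R$, on which the output satisfies
\[
\|B(x)\|\ge\frac{LR\sin\alpha}{11\,(2N+3)^{\gamma^*}} .
\]
\end{theorem}
\begin{proof}
Let $\psi_0(w):=-w(1-1/w)^{\gamma^*}$. For $w=e^{i\theta}$ with $0<\theta<2\pi$, we have
$|\psi_0|\le2$ and
\[
\arg\psi_0=\theta-\pi+\gamma^*\,\frac{\pi-\theta}2=\frac\alpha\pi(\theta-\pi)\in(-\alpha,\alpha).
\]
Put $n=2N+2$, $w_0=1+1/n$ and $\eta:=-\psi_0(w_0)=w_0(n+1)^{-\gamma^*}\le2$. For
$t\ge0$, the point $-t$ is at distance $t\sin\alpha$ from the sector
$\{|\arg|\le\alpha\}$. Hence $\psi:=\frac L4(\psi_0+\eta)$ satisfies
Lemma~\ref{lem:chain} with $r(t)=(t+L\eta/4)\sin\alpha$. The resulting problem has
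angle at most $\alpha$ by Lemma~\ref{lem:angle}. Finally,
\[
\|B(x)\|\ge r(0)\|x-z\|\ge\frac{LR\sin\alpha}{4e\,(n+1)^{\gamma^*}},
\]
and $4e<11$.
\end{proof}

For a nonempty compact set $K\subseteq\{\zeta\in\mathbb C:|\zeta|\le L\}$, put
$r_K(t):=\dist(-t,K)$. When $C=\HH$, the largest profile of $B$ always has this
form. Indeed, take for $K$ the closure of the set of numbers with modulus
$\|\Delta s\|/\|\Delta x\|$ and real part $\inner{\Delta s}{\Delta x}/\|\Delta x\|^2$,
which is the scaled relative graph of $B$.

Let $N(K)$ be the least number of evaluations with which a deterministic method
can halve the distance to $S$ on every solvable $L$-Lipschitz problem with profile
$r_K$. Let $N_{\rm aff}(K)$ be the same quantity for affine problems on $C=\HH$.

\begin{theorem}[classification by profiles]\label{thm:class}
With $d=d(r_K)\in(0,\infty]$,
\[
\tfrac1{20}\,e^{d/2}-1\ \le\ N_{\rm aff}(K)\ \le\ N(K)\ \le\ 2e^{4d}.
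\]
Thus $N(K)$ is finite exactly when $K\cap(-\infty,0]=\varnothing$, and
$N(K)=O((1+N_{\rm aff}(K))^8)$ with an absolute constant.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:dyadic}. Write $r=r_K$, and assume first that
$d<\infty$.

\step{Step 1 (a conformal map).}
Let
\[
\widehat K:=\{\zeta:\ |\zeta|\le L,\ \ |\zeta+t|\ge r(t)\ \ \forall t\ge0\}\supseteq K .
\]
This set is compact and symmetric about the real axis. It is connected, because
$|\zeta+t|$ does not decrease when $\zeta$ is rotated to $|\zeta|$ and then moved
along the axis to $L$. Its complement $\Omega$ in the Riemann sphere contains the
ray $[-\infty,0]$. It is a union of disks that meet this ray, so it too is
connected.

If $\widehat K=\{L\}$, then $d=\log5$ and the lower bound is trivial. Otherwise there
is a conformal map $\psi$ of $\{|w|>1\}\cup\{\infty\}$ onto $\Omega$ with
$\psi(w)/w$ tending to a negative number at infinity. By uniqueness and symmetry,
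$\psi$ commutes with conjugation. So it maps an interval $[w_0,\infty]$, with
$w_0>1$, onto $[-\infty,0]$. Its boundary values lie in $\widehat K$, and
Lemma~\ref{lem:chain} applies.

\step{Step 2 (hyperbolic length).}
The hyperbolic length of $[w_0,\infty]$ is
$\int_{w_0}^\infty2\,dw/(w^2-1)=\log\frac{w_0+1}{w_0-1}$. We bound it below by working
in $\Omega$. By Koebe's theorem \cite[Ch.~I]{garnett}, the hyperbolic density of a
simply connected domain $\Omega'\subsetneq\mathbb C$, normalized to curvature $-1$, is
at least $1/(2\dist(\cdot,\partial\Omega'))$.

Apply this to the image $\Omega'$ of $\Omega$ under $\phi(\zeta)=1/(L-\zeta)$. Let
$\zeta\in K$ satisfy $|\zeta+t|=r(t)$. If $\zeta\ne L$, then
\[
\dist(\phi(-t),\partial\Omega')\le|\phi(-t)-\phi(\zeta)|=\frac{r(t)}{(L+t)|L-\zeta|},
\qquad|\phi'(-t)|=\frac1{(L+t)^2}.
\]
Since $|L-\zeta|\ge L+t-r(t)$, the density of $\Omega$ at $-t$ is at least
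\[
\frac1{2r(t)}-\frac1{2(L+t)} .
\]
If $\zeta=L$, this bound is zero and holds trivially. Integrating over $[0,4L]$
gives $\log\frac{w_0+1}{w_0-1}\ge\frac12(d-\log5)$. Therefore
\[
1-\frac1{w_0}\le2\,\frac{w_0-1}{w_0+1}\le5e^{-d/2}.
\]

\step{Step 3 (conclusion).}
If $N$ queries halve the error, Lemma~\ref{lem:chain} and Bernoulli's inequality
give $\frac12\ge w_0^{-2N-2}\ge1-10(N+1)e^{-d/2}$. This is the lower bound.

If $d=\infty$, then $-t_1\in K$ for some $t_1\in[0,L]$. For small $\epsilon>0$ take
$K_\epsilon=\{-t_1e^{i\epsilon}\}$, or $K_\epsilon=\{\epsilon\}$ if $t_1=0$. Then
$r_{K_\epsilon}(t)\ge|t-t_1|\ge r_K(t)$, so $N_{\rm aff}(K)\ge N_{\rm aff}(K_\epsilon)$. The
lengths $d(r_{K_\epsilon})$ are finite, and they tend to $\infty$ by Fatou's lemma.
Hence $N_{\rm aff}(K)=\infty$.
\end{proof}

\section{The parameter-free rule}\label{sec:rule}
The inclusion $s_k\in F(x_k)$ holds for every choice of parameters, admissible or
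not. Different runs can therefore be compared, and a search over parameters costs
only logarithmic factors.

\begin{ruleA}[no knowledge of $\alpha$, $L$, $R$ or $N$]\label{rule:free}
Fix an enumeration $q_1,q_2,\dots$ of the rationals in $(0,1)$. In stage
$n=1,2,\dots$, run $2^n$ iterations of Algorithm~\ref{alg:main} from $x_0$ for every
order in $\{q_1,\dots,q_n\}$ and all
$\lambda,\eta,1-\rho\in\{2^{-1},\dots,2^{-n}\}$. At any time, report the pair $(x,s)$
with the smallest $\|s\|$ seen so far.
\end{ruleA}

\begin{theorem}\label{thm:free}
Let $F$ have angle at most $\alpha$, let $S\ne\varnothing$, and put
$\bar L=\max\{L,1\}$. For every $\gamma\in(0,\gamma_\alpha)$ there is
$c=c(\alpha,\gamma)$ such that, after $N\ge c\bar L^2$ evaluations,
Rule~\ref{rule:free} reports $s\in F(x)$ with $\|s\|\le c\bar LR\,N^{-\gamma}$.
\end{theorem}
\begin{proof}
Fix a rational $q\in(\gamma,\gamma_\alpha)$ and let $\mu=\mu(\alpha,q)$. If $n$ is the
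last completed stage, then $N\lesssim n^42^n\lesssim4^n$. By taking $c$ large we may
therefore assume that $2^n\ge\bar L/\mu$, and that $n$ exceeds any given constant
depending on $(\alpha,\gamma)$. Stage $n$ then contains a run of order $q$ with
\[
\frac\mu{2\bar L}<\lambda\le\frac\mu{\bar L},\qquad
\frac{3n}{2^n}\le1-\rho<\frac{6n}{2^n},\qquad
\Bigl(\frac{1-\rho}\mu\Bigr)^q\le\eta<2\Bigl(\frac{1-\rho}\mu\Bigr)^q .
\]
This run satisfies \eqref{eq:params}, and
$\rho^{2^n}(1-\rho)^{-2}\le e^{-3n}4^n\le2^{-n}$. Theorem~\ref{thm:main} gives
$\|s\|\lesssim\bar LR\,(n2^{-n})^q\lesssim\bar LR\,N^{-\gamma}$.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}
\paragraph{What the memory does.}
For a fixed $t$, inequality \eqref{eq:quad} excludes one disk of eigenvalues,
centred at $-t$. When $\alpha>\pi/2$, no single disk reaches the origin, but the
chain of all of them joins $\infty$ to $0$. Both methods assign a time scale to
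each disk. In \eqref{eq:dyadic} the disk at $t_j$ acts on the scale $2^j$, and in
Lemma~\ref{lem:gain} the disk at $\tau n^{-\gamma}$ acts at lag $n$. The lower
bounds show that a cost exponential in the length of the chain is unavoidable.

\paragraph{Limitations.}
(i)~We determine the optimal exponent only up to a factor $4/3$ for angles, and up
to a factor $8$ for general profiles.
(ii)~On cohypomonotone problems the specialized methods of
Table~\ref{tab:classes} have better rates; our gain is the larger class.
(iii)~Algorithm~\ref{alg:main} stores its whole history, whereas \eqref{eq:dyadic}
needs only logarithmically many vectors. We have not computed $\mu$, and we make no
claim about practical performance.
(iv)~The lower bounds are for deterministic methods in unrestricted dimension.

\begin{openproblem}
The supremum of the attainable rate exponents under \eqref{eq:angle} lies in
$[\gamma_\alpha,\gamma^*]$. Is it smaller than $\gamma^*$ for $\alpha>\pi/2$? Our hard
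instances are affine, and nonlinear ones may be harder.
\end{openproblem}

\begin{openproblem}
Must the exponent for $P_*(\kappa)$ problems grow with $\kappa$? That property
depends on the coordinates, so the rotations in Lemma~\ref{lem:chain} do not
preserve it.
\end{openproblem}

\section{Conclusion}
Dimension-free polynomial complexity for Lipschitz variational inequalities
extends from the monotone angle $\pi/2$ to every angle $\alpha<\pi$, and the degree
of the polynomial is of order exactly $1/(\pi-\alpha)$. One evaluation and one
projection per iteration suffice, provided that the iteration remembers its past
on all time scales. For general profiles, one integral along the negative real
axis determines the logarithm of the cost up to absolute constants.

\appendix
\section{Comparison of the two exponents}\label{app:exponent}
\begin{lemma}\label{lem:exponent}
The function $H$ in \eqref{eq:H} decreases strictly from $1$ to $0$ on $[0,1]$. For
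every $\alpha\in[\pi/2,\pi)$ we have $\gamma_\alpha>\frac34\gamma^*$.
\end{lemma}
\begin{proof}
Let $\ell_m:=\sum_{j\ge1}(2j-1)^{-2m}$, and let $\zeta$ denote the Riemann zeta
function. We have
$\Gamma(2-\gamma)\Gamma(2+\gamma)=(1-\gamma^2)\pi\gamma/\sin\pi\gamma$. The product formulas
for the sine and cosine then give, for $0\le\gamma<1$,
\[
-\log\cos\frac{\pi\gamma}2=\sum_{m\ge1}\frac{\ell_m}m\gamma^{2m},\qquad
-\log H(\gamma)=\sum_{m\ge1}\frac{4\ell_m+1-\zeta(2m)}m\,\gamma^{2m}.
\]
The coefficients are positive, and $H(1)=0$. This proves the first claim.

For $\alpha=\pi/2$ we have $\gamma_\alpha=\gamma^*=1$. Otherwise put
$\gamma=\frac34\gamma^*$. Since $\cos^2\alpha=\cos^2(\pi\gamma^*/2)$,
\[
-\log\cos^2\alpha=\sum_{m\ge1}\frac{2\ell_m}m\Bigl(\frac{16}9\Bigr)^m\gamma^{2m}.
\]
We compare this series with that of $-\log H(\gamma)$ term by term. For $m=1$ the
coefficients are $4\pi^2/9$ and $\pi^2/3+1$, and the first is larger because
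$\pi^2>9$. For $m\ge2$ we have
$2(16/9)^m\ell_m>4\ell_m>4\ell_m+1-\zeta(2m)$. Hence $H(\gamma)>\cos^2\alpha$, that is,
$\gamma<\gamma_\alpha$.
\end{proof}

\end{document}
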